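# Rate-independent corrections to Poisson statistics for neurons with monotone recovery: sharp error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular spike counts are often modelled by reweighting the Poisson distribution with a factor that does not depend on the firing rate. The existing derivation of this model from refractoriness is perturbative and assumes a constant drive. Here we prove optimal error bounds for every neuron whose firing intensity depends on its past only through the last spike and recovers monotonically. The stimulus may have any fixed time course. For any family of stimuli with pointwise ordered intensities, a single weight reproduces each count distribution of variance $V\ge2$ within total variation distance $C\log V/\sqrt V$. The constant is absolute, and the logarithm cannot be removed. For one stimulus at a time, a polynomial log-weight of degree $k$, restricted to an interval of counts, has worst-case error $e^{-\Theta(k)}$. A cubic one has error $O(1/V)$. The proofs rest on a universal zero-free disk for the generating function, and on a limit to how fast the variance can change with the mean.

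## I. Introduction

Many sensory neurons respond to a repeated stimulus more regularly than a Poisson process, and refractoriness accounts for much of this regularity [1, 2]. A convenient model of their spike counts is the weighted Poisson distribution [3],

$$Q_{G,\lambda}(n)=\frac{e^{\theta n+G(n)}}{Z\,n!},\qquad \theta\ \text{ such that the mean is }\lambda. \tag{1}$$

The stimulus enters only through $\theta$, so the model can replace the Poisson stage of an encoding model. The Generalized Count model leaves $G$ free [4], and the Conway–Maxwell–Poisson model takes it proportional to $\log n!$ [5].

Ferrari, Deny, Marre and Mora [6] found that $G(n)=-\gamma n^2-\delta n^3$ describes retinal ganglion cells well. They obtained this form from a second-order expansion in the ratio of recovery time to bin width, at constant drive. For gradual recovery their quadratic coefficient depends on the drive, and they dropped this dependence on empirical grounds. Two questions remain. Why should one weight serve all firing rates? And how many parameters can refractoriness require, once the recovery function and the stimulus are arbitrary?

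Exact count distributions are known for a fixed dead time and constant drive [7], and mean rates have been studied for time-dependent drive [8]. Local limit theorems and Edgeworth expansions are available for inhomogeneous Markov chains under uniform ellipticity [9, 10] or a Doeblin condition [11]. Refractory neurons satisfy neither condition uniformly, because a strongly driven cell can remember its phase over arbitrarily many spikes. A zero-free disk alone yields a normal approximation of the distribution function, with a logarithmic loss [12]. These limit theorems also treat one distribution at a time, whereas the first question compares different stimuli. The closest answer to the second question concerns sums of independent Bernoulli variables, for which $\Theta(\log(1/\varepsilon))$ moments determine the distribution within $\varepsilon$ [13, 14].

Here we answer both questions for neurons with last-spike memory and monotone recovery, with no mixing assumption. We first show that the mean–variance relation along any ordered family of stimuli is Lipschitz up to a logarithm. From that relation we build one concave weight $G$, whose error is of the optimal order $\log V/\sqrt V$ for all members at once. We then show that, for a single stimulus, polynomial log-weights on an interval of counts converge geometrically in their degree, uniformly over neurons, stimuli and bin widths.

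## II. Spike counts of a refractory neuron under an arbitrary stimulus

We consider a bin $(0,\Delta]$. A neuron whose last spike occurred at time $s$ fires at time $t>s$ with intensity $h(t,s)$. The function $h$ is measurable and is the same on every trial. We call the neuron **refractory** if

$$h(t,s)\ \text{is nonincreasing in }s,\qquad 0\le h(t,s)\le r(t),\qquad \int_0^\Delta r(t)\,dt<\infty. \tag{2}$$

The time $S_0\in[-\infty,0]$ of the last spike before the bin may have any distribution. This covers both the equilibrium process and any bin within a longer recording. The main example is $h=r(t)\,\alpha(r(t),t-s)$, where the recovery function $\alpha\le1$ is nondecreasing in the elapsed time [1, 6].

Let $N$ be the spike count, $P$ its distribution, $\lambda$ its mean and $V=\sigma^2$ its variance. We write $\|P-Q\|=\frac12\sum_n|P(n)-Q(n)|$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute.

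**Proposition 1.** *Every refractory neuron satisfies $V\le\lambda$, and*

- *(a) $\mathbb E e^{wN}\ne0$ for complex $|w|<1/3$;*
- *(b) $\mathbb E e^{x(N-\lambda)}\le e^{C(1+V)x^2}$ for real $|x|\le c$;*
- *(c) $|\mathbb E e^{i\theta N}|\le Ce^{-cV\theta^2}$ for real $|\theta|\le\pi$.*

Part (a) is a Lee–Yang property. Part (b) and Chernoff's bound give

$$\mathbb P(|N-\lambda|\ge y)\le2\exp\!\big[-c\min\{y,\ y^2/(1+V)\}\big]. \tag{3}$$

Together, the three parts make $\log P$ analytic, up to a negligible error, on a scale $V$. This is much larger than the width $\sigma$ of the distribution.

**Proposition 2.** *There are absolute constants $\eta\in(0,\frac12]$ and $V_0$ such that every refractory neuron with $V\ge V_0$ satisfies*

$$P(n)=\frac{e^{g(n-\lambda)}}{\sqrt{2\pi V}}+O(e^{-cV})\qquad\text{for }|n-\lambda|\le\eta V.$$

*The function $g$ is analytic on the complex disk $|y|\le\eta V$ and real on the real axis. On that disk,*

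$$g(y)=-\frac{y^2}{2V}+O\!\left(\frac{1+|y/\sigma|^3}{\sigma}\right). \tag{4}$$

Both propositions are proved in Appendices A and B.

## III. One weight for a whole family of stimuli

A family of refractory neurons $(h_a)$ on the same bin is **ordered** if, for any two members, $h_a\le h_b$ everywhere or $h_b\le h_a$ everywhere. Their initial distributions are unrestricted. One example is a cell with a fixed recovery function under all constant drives. Another is the same cell under all multiples of a given waveform.

**Proposition 3.** *Two refractory neurons with $h\le h'$ satisfy*

$$|V'-V|\le C\,(1+|\lambda'-\lambda|)\log(2+V+V'). \tag{5}$$

The proof is in Appendix C. By (5), members whose count distributions overlap have nearly equal variances. A single weight can therefore serve them all.

**Theorem 1.** *For every ordered family of refractory neurons there is a concave function $G:\{0,1,\dots\}\to\mathbb R$ such that every member with $V_a\ge2$ satisfies*

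$$\|P_a-Q_{G,\lambda_a}\|\le C\,\frac{\log V_a}{\sqrt{V_a}}. \tag{6}$$

*The function $G$ depends only on the set of pairs $(\lambda_a,V_a)$.*

*The order of the error is optimal. There are ordered pairs with arbitrarily large variances $V'\sim V$ for which any two distributions of the form (1) with a common $G$, whatever their means, satisfy $\|P-Q\|+\|P'-Q'\|\ge c\log V/\sqrt V$.*

In the setting of [6], the same weight is also accurate when the counts are small.

**Corollary 1.** *Let $h_r=r\,\alpha(r,t-s)$, with constant drive $r$. Suppose that $\alpha(r,u)$ is nondecreasing in $u$ and equals one for $u\ge\tau$, and that $r\alpha(r,u)$ is nondecreasing in $r$. Let $f=\tau/\Delta\le\frac12$. For each $\rho>0$ there is a concave $G$ with*

$$\sup_{0<r\le\rho/\tau}\|P_r-Q_{G,\lambda_r}\|\le C_\rho\,f^{1/5}\log(1/f),$$

*where $C_\rho$ depends only on $\rho$.*

This range of drives extends beyond the nearly Poisson regime. For an absolute refractory period and $r\tau=\rho$, the Fano factor tends to $(1+\rho)^{-2}$ as $f\to0$ [7].

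## IV. Number of parameters needed for one stimulus

Let $\mathcal W_k$ be the set of distributions proportional to $e^{\Pi(n)}/n!$ on an interval of nonnegative integers and zero outside it, where $\Pi$ is a real polynomial of degree at most $k$. The model of [6] belongs to $\mathcal W_3$. Define

$$\varepsilon_k(P)=\inf_{Q\in\mathcal W_k}\|P-Q\|.$$

**Theorem 2.** *For every refractory neuron and every $k\ge2$,*

$$\varepsilon_k(P)\le\min\Big\{Ce^{-ck},\ (Ck/V)^{(k-1)/2}\Big\}. \tag{7}$$

*Conversely, for every integer $M\ge Ck$ there is a neuron with an absolute refractory period for which $V=M/4$ and $\varepsilon_k(P)\ge(ck/V)^{(k-1)/2}$.*

Taking $M$ proportional to $k$ shows that the worst-case error is $e^{-\Theta(k)}$. Degree $\Theta(\log(1/\varepsilon))$ is thus necessary and sufficient to guarantee accuracy $\varepsilon$, however many spikes the bin can hold. At large variance, the worst-case error is of order $1/\sqrt V$ for the quadratic model and $1/V$ for the cubic model.

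## V. Consequences for information estimates

The common weight also reproduces the information carried by the count.

**Corollary 2.** *Let the stimulus $A$ have any distribution on finitely many members of an ordered family, all with variance at least $V_*\ge C$. Given $A=a$, draw $\tilde N$ from the distribution $Q_{G,\lambda_a}$ of Theorem 1. Then the mutual informations satisfy*

$$|I(A;N)-I(A;\tilde N)|\le C\,\frac{\log^2V_*}{\sqrt{V_*}}.$$

In this regime the mean–variance relation determines the information up to a vanishing error, without any knowledge of the recovery function.

## Discussion

A rate-independent correction to Poisson statistics follows from monotone recovery, with the accuracy given by (6). Neither a short refractory period nor a slow stimulus is needed.

Neither monotonicity nor ordering can simply be dropped. A cell that fires doublets can have Fano factor $1/2$ and still have $\varepsilon_k\ge\frac13-o(1)$ as $V\to\infty$, for every fixed $k$ (see Methods). Without ordering, pulsed stimuli can make one cell produce both $\mathrm{Bin}(M,\frac12)$ and $\mathrm{Bin}(2M,\frac14)$. These have the same mean but remain a fixed distance apart.

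The two theorems make different claims. The weight in Theorem 1 is shared by all stimuli but need not be polynomial. The polynomial and the interval in Theorem 2 may depend on the stimulus. We do not claim that one cubic serves all rates.

We have not evaluated the constants, so the bounds do not certify a numerical accuracy for the retinal data of [6]. The exponent in Corollary 1 has not been optimized. Gain fluctuations across trials, and adaptation that accumulates over several spikes, lie outside (2).

## Methods

**Construction of the weight (Theorem 1).** Let $\phi(v)=\int_0^v dx/\log(e+x)$. This function is increasing and concave, with $\phi'\le1$ and $\phi(v)\le Cv/\log(e+v)$. For $V_b<V_a$, concavity gives $\phi(V_a)-\phi(V_b)\le(V_a-V_b)\phi(V_a)/V_a$. By (5), there is an absolute $B\ge2$ with

$$|\phi(V_a)-\phi(V_b)|\le B(1+|\lambda_a-\lambda_b|).$$

Following McShane's extension of Lipschitz functions, define $v(n)>0$ by

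$$\phi(v(n))=\inf_b\big\{\phi(V_b)+B(1+|n-\lambda_b|)\big\}. \tag{8}$$

Set $G(n)=\log n!-U(n)$, where $U(0)=U(1)=0$ and

$$U(n+1)-2U(n)+U(n-1)=\max\Big\{\frac1{v(n)},\ \log\Big(1+\frac1n\Big)\Big\}. \tag{9}$$

The second difference of $\log n!$ is $\log(1+1/n)$, so $G$ is concave. Hence (1) is normalizable for every $\theta$, and its mean increases continuously from $0$ to $\infty$.

Fix a member and drop its index. We may assume that $V$ is large, since otherwise (6) is trivial. Put $y=n-\lambda$ and $\beta=\log V/\sigma$.

The triangle inequality in (8) gives $|\phi(v(n))-\phi(V)|\le B(1+|y|)$. On the window $|y|\le V^{3/5}$ it follows that

$$v(n)=V+O\big((1+|y|)\log V\big).$$

Also $\log(1+1/n)\le1/(V-|y|)$, because $V\le\lambda$. The right side of (9) is therefore $1/V+O((1+|y|)\log V/V^2)$.

Sum this relation twice, starting at $\lfloor\lambda\rfloor$. We obtain a number $\theta_0$ such that, for $\theta=\theta_0+b/V$ with $|b|\le\sigma$,

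$$\theta n-U(n)=\text{const}-\frac{(y-b)^2}{2V}+O\big(\beta(1+|y/\sigma|^3)\big)$$

on the window. The error term tends to zero uniformly there. Outside the window, convexity of $U$ bounds the left side by the same constant minus $c|y|V^{-2/5}$.

Let $\varphi_V$ be the centred Gaussian density of variance $V$, and let $Q_\theta$ be (1) with parameter $\theta$. Exponentiating and normalizing gives

$$\sum_n\Big(1+\frac{y^2}V\Big)\,\big|Q_\theta(n)-\varphi_V(y-b)\big|\le C\beta. \tag{10}$$

Here Gaussian sums were replaced by integrals, at exponentially small cost.

By (10), the mean of $Q_\theta$ is $\lambda+b+O(\log V)$. It therefore equals $\lambda$ for some $b=O(\log V)$. Shifting the Gaussian by this $b$ costs $O(\beta)$ in total variation. Finally, Proposition 2 on the same window and (3) give $\sum_n|P(n)-\varphi_V(y)|\le C/\sigma$. This proves (6). ∎

**Constant drive (Corollary 1).** We may assume that $f$ is small in terms of $\rho$. Put $\nu=r\Delta$, so that $\nu f\le\rho$. Appendix A shows that

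$$\nu(1-f)e^{-\nu f}\le\lambda\le\nu,\qquad \|P-\mathrm{Pois}(\nu)\|\le\nu-\lambda,\qquad V\ge\lambda e^{-2\nu f}. \tag{11}$$

Thus $V\ge c_\rho\nu$, and Theorem 1 settles the case $\nu\ge f^{-2/5}$.

Equation (11) also gives $\lambda-V\le C_\rho\lambda^2f$. For a suitable $n_0=\lfloor c_\rho f^{-1/2}\rfloor$, every member with $\lambda_b\le2n_0$ therefore has $V_b\ge\lambda_b-1$.

For $n\le n_0$, every term in (8) is at least $\phi(n+1)$. If $\lambda_b\le2n_0$, this follows from $\phi'\le1$ and $B\ge2$. Otherwise it follows from $|n-\lambda_b|\ge n$. Hence $v(n)\ge n+1$, and the maximum in (9) is its second entry. So $G=0$ on $[0,n_0]$, and $G\le0$ beyond.

For $e^\theta\le n_0/2$, the distribution $Q_\theta$ is then within $Ce^{-cn_0}$ of $\mathrm{Pois}(e^\theta)$, both in total variation and in mean. If $\nu\le f^{-2/5}$, we conclude that

$$\|P-Q_{G,\lambda}\|\le2(\nu-\lambda)+Ce^{-cn_0}\le2\nu f(1+\nu)+Ce^{-cn_0}\le C_\rho f^{1/5}.\qquad∎$$

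**Polynomial log-weights (Theorem 2).** For the second bound in (7) we may assume that $V$ is large. Let

$$H(y)=g(y)+\log\Gamma(\lambda+1+y).$$

By (4), $|g|\le CV$ on its disk. For $j\ge2$, the $j$th Taylor coefficient of the second term has modulus $j^{-1}\sum_{m\ge1}(\lambda+m)^{-j}\le V^{1-j}$. Let $\Pi$ be the Taylor polynomial of $H$ of degree $k$. Cauchy's estimates give

$$|H(y)-\Pi(y)|\le CV\Big(\frac{|y|}{\eta V}\Big)^{k+1}\qquad\text{for }|y|\le\eta V/2.$$

Since $k\ge2$, this is $O(|y|^3/V^2)$ uniformly in $k$. There is thus an absolute $\eta'\in(0,\eta/2]$ such that $g+|H-\Pi|\le C-y^2/(4V)$ for real $|y|\le\eta'V$.

On that interval set $\tilde Q(n)=(2\pi V)^{-1/2}e^{\Pi(n-\lambda)}/n!$, and set $\tilde Q=0$ elsewhere. Proposition 2 and (3) give, with $y=n-\lambda$,

$$\sum_n|P(n)-\tilde Q(n)|\le Ce^{-cV}+\frac{CV}{\sigma}\sum_ne^{-y^2/4V}\Big(\frac{|y|}{\eta V}\Big)^{k+1}.$$

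Use $|y|^{k+1}e^{-y^2/8V}\le(4(k+1)V)^{(k+1)/2}$ in the sum. For the first term, use $e^{-x}\le(m/x)^m$ with $m=(k-1)/2$. The right side is at most $(C_1k/V)^{(k-1)/2}$ for an absolute $C_1$. The same bound holds for the total variation distance after $\tilde Q$ is normalized.

This also proves the first bound in (7) when $V\ge eC_1k$. For smaller $V$, take the at most $k+1$ counts with $|n-\lambda|\le k/2$. By polynomial interpolation, every positive distribution on them belongs to $\mathcal W_k$. Hence $\varepsilon_k\le\mathbb P(|N-\lambda|>k/2)\le Ce^{-ck}$, by (3). ∎

**A test by finite differences.** Suppose that $P\ge p>0$ on $(m+1)\kappa$ consecutive integers, and that $\|P-Q\|\le\varepsilon\le\kappa p/4$. Split these integers into $\kappa$ progressions of step $\kappa$. On one progression, $\sum|P-Q|\le2\varepsilon/\kappa$, so $|\log(Q/P)|\le4\varepsilon/(\kappa p)$. Its $m$th finite difference satisfies

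$$\big|\nabla_\kappa^m\log(Q/P)\big|\le\frac{2^{m+2}\varepsilon}{\kappa p}. \tag{12}$$

One progression serves two pairs $(P,Q)$ and $(P',Q')$ if $\varepsilon$ bounds the sum of their distances.

**Optimality of Theorem 1.** Divide the bin into $m4^m$ episodes, each made of $m+1$ slots of unit length. In each of the first $m$ slots, both neurons have intensity $\log2$ until they have fired in that slot, and zero afterwards. In the last slot the first neuron is silent. The second has intensity $\log2$ as long as it has not fired in the current episode, and zero otherwise. Both neurons satisfy (2), and $h\le h'$.

Episodes contribute independent counts. For the first neuron these are $\mathrm{Bin}(m,\frac12)$. For the second, a mass $2^{-m-1}$ is moved from $0$ to $1$. Therefore

$$\sigma=m2^{m-1},\qquad\lambda'-\lambda=\sigma,\qquad V-V'=\sigma\,(m-1+2^{-m-1}).$$

Take $\kappa=\sigma$ and the $3\kappa$ integers starting at $\lambda$. For large $m$, Proposition 2 gives $P,P'\ge c/\sigma$ there, and

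$$\nabla_\kappa^2\log(P/P')=V/V'-1+O(1/\sigma)\ge(m-C)/\sigma.$$

With a common $G$, $\log(Q/Q')$ is affine, so its second difference vanishes. By (12), the sum of the two errors is at least $cm/\sigma\ge c\log V/\sqrt V$. ∎

**Optimality of Theorem 2.** Take a rested neuron with absolute refractory period $\tau$. Drive it with $M$ pulses of integral $\log2$, each shorter than $\tau$ and separated by more than $\tau$. Then $P=\mathrm{Bin}(M,\frac12)$.

Let $\kappa=\lfloor\sqrt{M/k}\rfloor$. On the $(k+2)\kappa$ integers starting at $\lceil M/2\rceil$, Stirling's formula gives $P\ge p=e^{-Ck}/\sqrt M$. In particular $\kappa p\ge e^{-Ck}$.

For $Q\in\mathcal W_k$, the function $\log(Q/P)$, where finite, is a polynomial of degree at most $k$ plus $\log\Gamma(M-n+1)$. The $(k+1)$th derivative of $\log\Gamma(x)$ has modulus at least $(k-1)!\,x^{-k}$. Hence

$$\big|\nabla_\kappa^{k+1}\log(Q/P)\big|\ge\kappa^{k+1}(k-1)!\,M^{-k}\ge e^{-Ck}(k/M)^{(k-1)/2}.$$

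Either $\|P-Q\|>\kappa p/4$, or (12) applies. In both cases $\|P-Q\|\ge(ck/M)^{(k-1)/2}$. ∎

**Mutual information (Corollary 2).** Given $A=a$, couple $N$ and $\tilde N$ maximally, and let $Y=N-\tilde N$. By the chain rule, the two informations differ by at most the entropy of $Y$.

Put $\beta=\log V_*/\sqrt{V_*}$. Apply Gibbs' inequality with reference weights $1-\beta$ at zero and $\beta/(4j^2)$ at $j\ne0$. The entropy is at most

$$2\beta+\mathbb P(Y\ne0)\log(4/\beta)+\mathbb E\big[\mathbf 1_{Y\ne0}\log Y^2\big].$$

We have $\log Y^2\le2\log V_a+Y^2/V_a^2$, and (10) gives $\mathbb E[Y^2|a]\le CV_a$. Equation (6) now bounds all three terms by $C\beta\log V_*$. ∎

**Doublets.** Let $P$ be the distribution of twice a $\mathrm{Bin}(M,\frac34)$ variable. It has Fano factor $1/2$, and it is a limit of count distributions of neurons with non-monotone $h$.

By Rolle's theorem, $\Pi(x)-\log\Gamma(x+1)$ has at most $k$ critical points. So $Q\in\mathcal W_k$ has at most $k+2$ strict local maxima. At all other counts, $Q(n)\le Q(n-1)+Q(n+1)$. If $\varepsilon=\|P-Q\|$, then $Q$ puts mass at most $\varepsilon$ on odd counts. Hence

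$$1-\varepsilon=\sum_n\min\{P(n),Q(n)\}\le(k+2)\max P+2\varepsilon,$$

which gives $\varepsilon\ge\frac13-o(1)$ as $M\to\infty$.

## Appendix A: Order, blocks and couplings

For homogeneous renewal processes, the inequality $V\le\lambda$ and coupling through failure rates are classical [15, 16]. Blocks of comparable variance are used in [10].

**Discrete time.** Generate the neuron from a unit Poisson process of candidate points $(t,y)$ under the graph of $r$. A candidate becomes a spike if $y<h(t,s)$.

Now cut the bin into $T$ equal cells, allow one spike per cell, and round spike times up to the end of their cell. Almost surely, any two candidates with $t_i<t_j$ satisfy $y_j\ne h(t_j,t_i)$, and $t_i$ is a continuity point of the monotone function $h(t_j,\cdot)$. The discrete count therefore equals $N$ for all large $T$.

All these counts are bounded by the number of candidates. Their moments converge, and their generating functions converge locally uniformly. It suffices to prove Propositions 1 and 3 in discrete time, using Hurwitz's theorem for part (a).

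Label the cells $t=1,\dots,T$, and let $S_t$ be the time of the last spike up to $t$. The neuron fires at $t$ when $U_t<p_t(S_{t-1})$, where the $U_t$ are independent uniform variables. Here $p_t(s)=1-\exp(-\int_{\text{cell }t}h(t',s)\,dt')$ is nonincreasing in $s$. Let $N_{a,b}$ be the count in $(a,b]$.

**An order preserved by the dynamics.** For pairs of a count and a last spike time, write

$$(n,s)\preceq(n',s')\quad\text{if } n<n',\ \text{ or if } n=n'\text{ and }s\ge s'.$$

A step with a common uniform variable preserves this order, even if the upper neuron has larger probabilities $p'_t\ge p_t$. Indeed, if $n=n'$ and the lower neuron fires, so does the upper one. If $n<n'$, the lower neuron reaches at most $(n+1,t)\preceq(n',s')$.

Let $X_{a,b}$ be the count in $(a,b]$ of a copy started from $S_a=a$ and driven by the same uniforms. These variables are independent on disjoint intervals. Since $(0,a)\preceq(0,s)\preceq(1,a)$ for $s\le a$,

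$$X_{a,b}\le N_{a,b}\le X_{a,b}+1. \tag{A1}$$

In particular, $m_t(s)=\mathbb E[N_{t,T}|S_t=s]$ satisfies

$$0\le m_t(s)-m_t(t)\le1. \tag{A2}$$

The indicator of a spike at $t$ has covariance $\mathbb P(S_t=t)\,[m_t(t)-\mathbb Em_t(S_t)]\le0$ with $N_{t,T}$. Summing over $t$ gives $V\le\lambda$.

Consider also the martingale of conditional expectations of $N$. Given the past before step $t$, its next value is one of two numbers, which differ by

$$1+m_t(t)-m_t(S_{t-1})\in[0,1]. \tag{A3}$$

**Proof of (11).** A candidate later than $\tau$ is a spike if no other candidate precedes it within $\tau$. This gives the bounds on $\lambda$. The count differs from the number of candidates with probability at most $\nu-\lambda$.

Two copies have equal future counts if no candidate arrives before both have recovered. So (A3) is at least $e^{-r(\tau+\Delta/T)}$. Summing the variances of the martingale increments gives

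$$V\ge e^{-2r(\tau+\Delta/T)}\sum_t\mathbb E\big[p_t(S_{t-1})(1-p_t(S_{t-1}))\big].$$

Since $p_t\le r\Delta/T$, letting $T\to\infty$ yields $V\ge\lambda e^{-2r\tau}$. ∎

Let $D(a,b)$ be the standard deviation of $X_{a,b}$. A bar denotes a centred variable.

**Lemma 1.** *If $D(a,b)\le6$, then $\mathbb P(|\bar X_{a,b}|\ge15j)\le4^{-j}$ for all integers $j\ge1$.*

*Proof.* We use the John–Nirenberg stopping argument. By (A1), $X_{a,b}$ equals the independent sum $X_{a,t}+X_{t,b}$ plus a variable in $\{0,1\}$. Thus $D(t,b)\le6.5$. By (A1) again, the conditional standard deviation of $X_{a,b}$ given the past at any time $t$ is at most $7$.

The martingale of conditional expectations of $X_{a,b}$ has increments bounded by one, as in (A3). By Kolmogorov's inequality, after any stopping time it moves by $14$ or more with conditional probability at most $1/4$. The first such move has size less than $15$. Reaching $15j$ requires $j$ successive moves. ∎

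The next lemma shows that variance itself forces the neuron to forget its state.

**Lemma 2.** *Suppose that $2\le D(a,b)\le6$.*

*(i) Two copies started at $a$ from any states, with common uniforms, are in the same state at $b$ with probability at least $c$.*

*(ii) Two copies started from the same state can be coupled so that, with probability at least $c$, they are in the same state at $b$ and their counts differ by exactly one.*

*Proof.* Write $(n,s)$ and $(\tilde n,\tilde s)$ for the copies, counting from time $a$.

First let them run independently. The difference $Y=\tilde X_{a,b}-X_{a,b}$ is a symmetric integer variable with $\mathbb EY^2\ge8$. By Lemma 1, $\mathbb EY^4\le C$. Cauchy–Schwarz gives $8\le4+\sqrt{C\,\mathbb P(|Y|\ge3)}$. By (A1), the final counts satisfy $\tilde n\ge n+2$ with probability at least $c$.

We call certain configurations *exposed*. In (i), they are those with $s\ne\tilde s$, and the *younger* copy is the one that fired last. We may assume that the initial states differ. In (ii), they are those with $\tilde n=n+1$ and $\tilde s\ge s$, and the younger copy is the second. A *hit* is a spike of the younger copy from an exposed configuration.

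Until a hit, the copies in (i) fire alternately, and those in (ii) keep the order $(\tilde n,\tilde s)\preceq(n+1,s)$. In both cases $\tilde n\le n+1$. The independent copies therefore have a hit with probability at least $c$.

Now couple the copies. Use a common uniform in exposed configurations and at all times after a hit, and independent uniforms otherwise. A hit makes both copies fire, after which they stay in the same state. It thus produces the required event.

Let $F$ and $F^*$ be the probabilities of a hit by time $b$, from a given time and configuration, in the coupled and independent dynamics respectively. We claim that $F^*\le2F$. In an exposed configuration, let $q\le p$ be the firing probabilities of the younger and older copies. Then

$$F=q+(p-q)F_1+(1-p)F_0,$$

$$F^*=q+p(1-q)F_1^*+(1-p)(1-q)F_0^*\le2q+(p-q)F_1^*+(1-p)F_0^*.$$

The subscripts refer to the next configuration when only the older copy fires ($1$) or neither fires ($0$). In unexposed configurations the two dynamics agree. Backward induction proves the claim, and hence the lemma. ∎

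**Blocks.** Set $b_0=0$. Let $b_j$ be the first time at which $D(b_{j-1},b_j)\ge5$, or $T$ if there is none, and stop at $b_J=T$. For two neurons, use the larger of their two values of $D$. One step increases $D$ by at most $1/2$, so Lemma 1 applies to every $X_j=X_{b_{j-1},b_j}$.

Let $\mathcal F_j$ contain the initial states and the uniforms up to $b_j$. Define

$$\xi_0=\mathbb E[N|\mathcal F_0]-\lambda,\qquad\xi_j=\mathbb E[N|\mathcal F_j]-\mathbb E[N|\mathcal F_{j-1}].$$

By (A1) and (A2), $\mathbb E[N|\mathcal F_j]$ equals $N_{0,b_{j-1}}+X_j+m_{b_j}(b_j)$ plus a variable in $[0,2]$. Since $X_j$ is independent of $\mathcal F_{j-1}$,

$$|\xi_0|\le1,\qquad|\xi_j-\bar X_j|\le2,\qquad V=\sum_{j=0}^J\mathbb E\xi_j^2. \tag{A4}$$

For one neuron it follows that $9(J-1)\le V\le1+64J$. For two neurons, $9(J-1)\le V+V'$.

## Appendix B: The generating function

**Proof of Proposition 1(a).** We find an invariant region for ratios of generating functions, in the spirit of [17, 18].

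Let $z=e^w$ with $|w|\le1/3$. Let $\mathcal D$ be $e^{w/2}$ times the closed disk of centre $5/4$ and radius $3/4$. The latter disk is invariant under $x\mapsto1/x$, so $\mathcal D$ is invariant under $x\mapsto z/x$. Every $A\in\mathcal D$ satisfies $|\arg A|\le\arcsin\frac35+\frac16$.

Since $|e^{-w/2}-\frac54|<0.45$, the distance from $1$ to the centre of $\mathcal D$ is less than $3/5$ of its radius. At a boundary point $B$, the vector $1-B$ therefore makes an angle of at most $\arcsin\frac35$ with the inward normal.

We claim that

$$B_q=\frac{B+qA}{1+qA}\in\mathcal D\qquad\text{for all }A,B\in\mathcal D\text{ and }q\ge0. \tag{B1}$$

Indeed, $dB_q/dq=(1-B_q)/(q+1/A)$ and $|\arg(q+1/A)|\le|\arg A|$. Because $2\arcsin\frac35+\frac16<\pi/2$, this derivative points strictly inward whenever $B_q$ is on the boundary. This proves (B1).

Let $u_t(s)=\mathbb E[z^{N_{t,T}}|S_t=s]$. We show by backward induction that $u_t$ never vanishes, and that $u_t(s)/u_t(s')\in\mathcal D$ for $s\le s'\le t$. This holds for $u_T=1$. The recursion is

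$$u_{t-1}(s)=(1-p_t(s))\,u_t(s)+p_t(s)\,z\,u_t(t).$$

Take $s\le s'\le t-1$ and put $p=p_t(s)\ge p'=p_t(s')$. By the symmetry of $\mathcal D$, the number $A=zu_t(t)/u_t(s')$ lies in $\mathcal D$. Hence $u_{t-1}(s')=u_t(s')(1-p'+p'A)\ne0$.

If $p'=1$, the new ratio is $1$. Otherwise it equals $B_q$, with

$$q=\frac{p'}{1-p'},\qquad B=\frac{1-p}{1-p'}\,\frac{u_t(s)}{u_t(s')}+\frac{p-p'}{1-p'}\,A.$$

By convexity $B\in\mathcal D$, and (B1) completes the induction. Averaging over $S_0$ gives $\mathbb Ez^N/u_0(0)\in\mathcal D$, so $\mathbb Ez^N\ne0$. ∎

**Proof of Proposition 1(b) and (c).** Lemma 1 and (A4) give $\mathbb E[e^{x\xi_j}|\mathcal F_{j-1}]\le e^{Cx^2}$ for $|x|\le c$. Likewise $\mathbb Ee^{x\xi_0}\le e^{Cx^2}$. Multiplying these bounds proves (b).

For (c), take any block $(a,b]$ except the last, and any bounded function $F$ of the state. Averaging over the two copies of Lemma 2(ii) gives

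$$\big|\mathbb E[e^{i\theta N_{a,b}}F(S_b)\,|\,S_a=s]\big|\le\big(1-c+c\cos(\theta/2)\big)\sup|F|.$$

Apply this successively to $J-1$ blocks, and use $V\le1+64J$. ∎

**Proof of Proposition 2.** We use the saddle-point method with a complex displacement $y$.

By (a), $K(w)=\log\mathbb Ee^{w(N-\lambda)}$ is analytic for $|w|<1/3$. It satisfies $K(0)=K'(0)=0$ and $K''(0)=V$. By (b), $\operatorname{Re}K(w)\le K(\operatorname{Re}w)\le CV$ on a fixed disk. The Borel–Carathéodory and Cauchy inequalities give $K''(w)=V(1+O(|w|))$ on a smaller fixed disk. Choose an absolute $\theta_1>0$ such that this holds for $|w|\le2\theta_1$, with $|K''/V-1|\le1/10$.

By Fourier inversion and (c),

$$P(n)=\mathcal A(n-\lambda)+O(e^{-cV}),\qquad\mathcal A(y)=\frac1{2\pi i}\int_{-i\theta_1}^{i\theta_1}e^{K(w)-wy}\,dw.$$

Let $\eta=\theta_1/20$ and $|y|\le\eta V$. The map $w\mapsto w-(K'(w)-y)/V$ is a contraction of the disk $|w|\le\theta_1/10$. Its fixed point $w_*$ solves $K'(w_*)=y$, is analytic in $y$, and equals $y/V+O(|y|^2/V^2)$. Thus

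$$\Psi(y):=K(w_*)-w_*y=-\frac{y^2}{2V}+O\Big(\frac{|y|^3}{V^2}\Big).$$

For $|w|\le2\theta_1$, Taylor's formula gives

$$K(w)-wy=\Psi(y)+\frac V2(w-w_*)^2(1+\zeta(w)),\qquad|\zeta(w)|\le\tfrac1{10}.$$

Move the contour to the segment from $w_*-i\theta_1$ to $w_*+i\theta_1$. On the two connecting segments, the quadratic term has real part at most $-V\theta_1^2/3$. On the new segment, with $w=w_*+i\theta$,

$$\big|e^{-V\theta^2(1+\zeta)/2}-e^{-V\theta^2/2}\big|\le e^{-0.9V\theta^2/2}-e^{-V\theta^2/2}.$$

For $V\ge V_0$ it follows that

$$\mathcal A(y)=(2\pi V)^{-1/2}e^{\Psi(y)}(1+\chi(y)),$$

where $\chi$ is analytic and $|\chi|\le1/2$.

At $y=0$ we have $\zeta=O(|\theta|)$, and the same integral gives $\chi(0)=O(1/\sigma)$. Schwarz's lemma gives $\chi(y)-\chi(0)=O(|y|/V)$. Hence $g=\Psi+\log(1+\chi)$ satisfies (4). It is real for real $y$, by conjugation symmetry. ∎

## Appendix C: The mean–variance relation

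**Proof of Proposition 3.** Drive both neurons with the same uniforms, and use their common blocks. Put $\Lambda=1+|\lambda'-\lambda|$.

*The lead never decreases.* Define

$$L_t=N'_{0,t}-N_{0,t}-\mathbf 1\{S_t<S'_t\}.$$

This is the largest integer $L$ with $(N_{0,t}+L,S_t)\preceq(N'_{0,t},S'_t)$. The order is preserved, so $L_t$ is nondecreasing.

Let $R_j=L_{b_j}-L_{b_{j-1}}$ for $j<J$, and let $R_J=N'-N-L_{b_{J-1}}$. Since $L_0\in\{-1,0\}$, and by (A1),

$$R_j\ge0,\qquad\sum_j\mathbb ER_j\le\Lambda,\qquad|R_j-(X'_j-X_j)|\le2. \tag{C1}$$

By Lemma 1, the variables $\bar R_j$ have uniformly bounded moments of each order.

*Few blocks fail to mix.* Call a block $j<J$ *bad* if one neuron has $D<2$ on it. The other then has $D\ge5$, so $X'_j-X_j$ has standard deviation at least $3$. By (C1), $\mathbb ER_j^2\ge1$.

If $\mathbb ER_j\le1$, then $\mathbb ER_j^3\le C$, and Cauchy–Schwarz gives $\mathbb ER_j\ge(\mathbb ER_j^2)^2/\mathbb ER_j^3\ge c$. Every bad block thus has $\mathbb ER_j\ge c$. There are at most $C\Lambda$ of them.

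*Decomposition of the variance difference.* With $\omega_j=\xi_j+\xi'_j$, equation (A4) gives

$$V'-V=\sum_{j=0}^J\mathbb E[\omega_j(\xi'_j-\xi_j)].$$

Each term is bounded in modulus by $C$. For $j\ge1$, the martingale property shows that the $j$th term equals

$$\mathbb E[\omega_j(N'-N)]=\sum_{i\ge j}\mathbb E[\omega_jR_i].$$

Fix an integer $\ell\ge1$. Discard $j=0$, and every $j$ with a bad block among $j+1,\dots,j+\ell$. This costs at most $C\ell\Lambda$. For the remaining $j$, split the sum at $i=j+\ell$.

*Distant terms.* These occur only if $j+\ell<J$. With $b=b_{j+\ell}$,

$$\mathbb E\Big[\sum_{i>j+\ell}R_i\,\Big|\,\mathcal F_{j+\ell}\Big]=m'_b(S'_b)-m_b(S_b)+\mathbf 1\{S_b<S'_b\}.$$

By (A2), this function of the two states varies by at most $3$.

Apply Lemma 2(i) to each neuron on each of the $\ell$ intervening blocks. Changing the pair of states at $b_j$ changes the pair at $b$ with probability at most $2e^{-c\ell}$. The conditional expectation of the sum given $\mathcal F_j$ therefore varies by at most $6e^{-c\ell}$. Since $\omega_j$ is $\mathcal F_j$-measurable and has mean zero, all distant terms together contribute at most $CJe^{-c\ell}$.

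*Nearby terms.* Their total modulus is at most $\sum_i\mathbb E[R_i\Omega_i]$, where

$$\Omega_i=\sum_{j=\max(1,i-\ell)}^{i}\big(|\bar X_j|+|\bar X'_j|+4\big).$$

This is a sum of at most $\ell+1$ independent variables with uniform exponential tails. By Chernoff's bound, there is an absolute $C_2$ such that $(\Omega_i-C_2\ell)_+$ has $L^2$ norm at most $Ce^{-\ell}$. The $L^2$ norm of $R_i$ is at most $\mathbb ER_i+C$. Since $R_i\ge0$,

$$\mathbb E[R_i\Omega_i]\le C_2\ell\,\mathbb ER_i+Ce^{-\ell}(\mathbb ER_i+1).$$

Adding the discarded, distant and nearby terms gives

$$|V'-V|\le C\ell\Lambda+CJe^{-c\ell}.$$

Choose $\ell=\lceil c^{-1}\log(1+J)\rceil$ and use $J\le1+V+V'$. This proves (5). ∎
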